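# Hardness of Undirected Routing with Congestion at the Exponent 1/(c+1), Assuming P ≠ NP

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Edge-Disjoint Paths with Congestion (EDPwC) and All-or-Nothing Flow with Congestion (ANFwC) in undirected $N$-vertex graphs, for congestion $1\le c\le \log\log N/\log\log\log N$. For $c\ge2$, the best hardness factor known for either problem was $(\log N)^{(1-\varepsilon)/(c+1)}$, under the assumption that NP has no randomized quasi-polynomial algorithms.

We remove the $\varepsilon$ and weaken the assumption. Unless $\mathrm P=\mathrm{NP}$, neither problem has a deterministic polynomial-time approximation with ratio
$$o\Big(\tfrac1c\big(\log N/(\log\log N)^2\big)^{1/(c+1)}\Big).$$
For EDPwC this holds even when all pairs can be routed on disjoint paths, a case in which the known exponent was $(1-\varepsilon)/(c+2)$. It follows that undirected congestion minimization cannot be approximated within $\log\log N/\log\log\log N$ unless $\mathrm P=\mathrm{NP}$.

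Assuming $\mathrm{NP}\ne\mathrm{ZPP}$, we obtain the larger hardness factor $\Omega\big(\frac1c(\log N/\log\log N)^{1/(c+1)}\big)$. We also prove an unconditional integrality gap of this order for the multicommodity flow relaxation.

## 1 Introduction

An instance of EDPwC consists of an undirected graph on $N$ vertices, a list of terminal pairs, and an integer $c$. We wish to connect as many pairs as possible by paths, with no edge on more than $c$ of them. In ANFwC, a pair counts as routed if it receives one unit of flow, possibly split among several paths, and each edge may carry $c$ units. As in [3], an algorithm may use congestion $c$ and is compared with the best solution of congestion 1. In *congestion minimization*, all pairs must be connected by paths and $c$ is to be minimized.

Randomized rounding gives a constant approximation once $c=\Omega(\log N/\log\log N)$ [16]. Polylogarithmic ratios are known for EDPwC with $c=2$ [8] and for ANFwC with $c=1$ [6].

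Building on [4, 5], Andrews, Chuzhoy, Khanna and Zhang [3] proved $(\log N)^{(1-\varepsilon)/(c+1)}$-hardness for both problems when $c=o(\log\log N/\log\log\log N)$, assuming $\mathrm{NP}\not\subseteq\mathrm{ZPTIME}(n^{\mathrm{polylog}\,n})$. They also gave an integrality gap of $\Omega\big(\frac1c(\log N/(\log\log N)^2)^{1/(c+1)}\big)$. The journal version, with Guruswami and Talwar [2], added *perfect completeness*: all pairs are routable in a yes-instance. That result has exponent $(1-\varepsilon)/(c+2)$, and it gives $\Omega(\log\log N/\log\log\log N)$-hardness for congestion minimization. These reductions are randomized and take quasi-polynomial time.

For paths with $c=1$, Chuzhoy, Kim and Nimavat [7] proved the much larger factor $2^{\log^{1-\varepsilon}N}$, also under a quasi-polynomial assumption. To our knowledge, the bounds of [2, 3] remain the best for EDPwC with $c\ge2$ and for ANFwC with any $c$.

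**Our results:** Logarithms are binary. Call an integer function $c=c(N)$ *admissible* if it is computable in time $N^{O(1)}$ and $1\le c\le 1+\log\log N/\log\log\log N$ for large $N$. For $r\in\{1,2\}$ put
$$\Gamma_r=\frac1c\left(\frac{\log N}{(\log\log N)^r}\right)^{1/(c+1)}.$$
For admissible $c$ we have $\log\Gamma_r\ge\log\log\log\log N-o(1)$, so $\Gamma_r\to\infty$.

**Theorem 1** *Let $c$ be admissible. Unless $\mathrm P=\mathrm{NP}$, neither EDPwC nor ANFwC with congestion $c$ has a deterministic polynomial-time $o(\Gamma_2)$-approximation. For EDPwC this holds even on instances in which all pairs can be routed on disjoint paths.*

**Theorem 2** *There is an absolute constant $\eta>0$ such that the following holds for every admissible $c$. Unless $\mathrm{NP}=\mathrm{ZPP}$, neither problem has a deterministic polynomial-time $\eta\Gamma_1$-approximation, again with perfect completeness for EDPwC. Unconditionally, for all large $N$, each problem has an instance in which the multicommodity flow relaxation with unit capacities has value at least $\eta\Gamma_1$ times the optimum with congestion $c$.*

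An algorithm that always routes all pairs with congestion $c$ on disjointly routable instances has ratio $1=o(\Gamma_2)$ there. Theorem 1 therefore gives:

**Corollary 3** *Unless $\mathrm P=\mathrm{NP}$, undirected congestion minimization has no deterministic polynomial-time $(\log\log N/\log\log\log N)$-approximation.*

Our graphs have maximum degree 3 and our yes-instances have vertex-disjoint solutions, so the hardness results also hold for vertex congestion. The proof of Theorem 1 is not a many-one reduction, since it uses the code of the supposed algorithm.

**Overview of Techniques:** We keep the framework of [2, 3, 4]. Canonical paths encode a PCP, random matchings make inconsistent paths collide, long paths use too much capacity, and short paths are controlled by a girth argument. Our variable gadget is a version of the balls-and-bins gadget of [3], and it resembles the hypergraph dispersers of [10]. We add three ingredients.

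First, we amplify the gap $\beta$ inside the graph. A pair crosses $O(\log\beta)$ constraints in series, for fixed $c$, and the constraints are chosen by an expander walk as in [1]. Every junction has small degree. The graph therefore has size $\mathrm{poly}(n)\cdot2^{\tilde O(\beta^{c+1})}$ for a formula of size $n$.

Second, perfect completeness gives each pair several canonical paths. These create short cycles, which let a path bypass a congested edge. We show that each bypass forces the path through a whole additional strand of the same gadget. The added strands create more collisions than the bypasses remove, so the exponent $1/(c+1)$ survives.

Third, for Theorem 1 the random choices can be replaced by $N^\theta$ bits of advice, for an arbitrarily small constant $\theta>0$. The advice does not depend on the formula, and its validity is a coNP property. An approximation algorithm, run on smaller graphs, can then find its own advice. This step is in the spirit of the arguments of Karp and Lipton [14] and Impagliazzo and Wigderson [12].

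**Organization:** Section 2 gives the construction and Section 3 the analysis shared by both theorems. Sections 4 and 5 prove Theorems 1 and 2.

## 2 The Construction

A *label cover* instance $\Phi$ has a set $X$ of variables, divided into left and right ones, and an alphabet $[q]$. It has a multiset of $|\Phi|$ constraints $(x,x',f)$, with $x$ left, $x'$ right and $f:[q]\to[q]$. A labeling satisfies the constraint if $f$ maps the label of $x$ to the label of $x'$. The *value* of $\Phi$ is the largest satisfiable fraction of constraints. We use three known results.

* **Moshkovitz and Raz [15].** There is an integer $\kappa$ such that, for every $\varepsilon\le1/2$, 3SAT formulas of size $n$ reduce deterministically to label cover instances of size $(n/\varepsilon)^{O(1)}$ with at most $2^{\varepsilon^{-\kappa}}$ labels. The time is polynomial in the size and the number of labels. The value is 1 if the formula is satisfiable and at most $\varepsilon$ otherwise.
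* **Dinur and Steurer [9, Corollary 1.3].** If the value is at most $\varepsilon$, then the $k$-fold parallel repetition has value at most $(4\varepsilon)^{k/4}$.
* **Expanders (see [11]).** For every $\lambda\le1/2$ there is $\Delta=\lambda^{-O(1)}$ such that a $\Delta$-regular multigraph on any prescribed number of vertices, with all nontrivial normalized eigenvalues in $[-\lambda,\lambda]$, is constructible in polynomial time.

**Lemma 4** *There is an integer constant $b\ge5$ with the following property. Given a formula $\phi$ of size $n$ and an integer $c$, one can construct in time $(nq)^{O(1)}$ an instance $\Phi$ with $q=2^{bc}$ labels. Its value is 1 if $\phi$ is satisfiable and at most $1/(32c^2)$ otherwise. All variables lie in the same number of constraints; this number is $q^{O(1)}$ and depends only on $q$.*

**Proof:** Following [9], take $\varepsilon=1/(8\lceil c^{1/\kappa}\rceil)$ in [15] and repeat $24\kappa$ times. The soundness is at most $1/(64c^2)$ and there are $2^{O(c)}$ labels. Duplicate labels to get exactly $q$. Note that $q\ge32c^2$.

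We now apply a standard degree reduction. Give each variable $x$ one copy for each of its constraints, and place an expander with $\lambda=q^{-2}$ on the copies. Replace a constraint $e=(x,x',f)$ by the $\Delta^2$ constraints with function $f$ between the neighbors of the copy $(x,e)$ and the neighbors of $(x',e)$. Every copy lies in $\Delta^2$ constraints, and completeness is preserved.

Fix a labeling of the copies. Let $\mu_x$ be the distribution of labels on all copies of $x$, and $\mu_{x,e}$ the distribution on the neighbors of $(x,e)$. Applying the eigenvalue bound to the indicator of each label gives $\mathbb E_e\|\mu_{x,e}-\mu_x\|_2^2\le\lambda^2$. Hence $\mathbb E_e\|\mu_{x,e}-\mu_x\|_1\le\lambda\sqrt q$. Comparing with the random labeling of the old instance drawn from the $\mu_x$, we see that the value grows by at most $2\lambda\sqrt q\le1/(64c^2)$. □

Let $\beta$ be a power of two exceeding a sufficiently large absolute constant, and let $t=\log(q^2\beta)$. Place an expander with $\lambda=1/32$ on the constraints of $\Phi$. A *track* is a walk with $t$ vertices in this expander. Let $J$ be the number of tracks. By regularity, every variable has the same number $d=2^{O(t)}$ of occurrences in tracks, counted with multiplicity.

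Suppose each variable is given a list of $c$ labels. A constraint is *list-satisfied* if some labels from its two lists satisfy it. A track is *covered* if at least $t/2$ of its constraints are list-satisfied.

**Lemma 5** *If $\Phi$ has value at most $1/(32c^2)$, then any lists cover at most a $2^{-t}$ fraction of the tracks.*

**Proof:** Choosing a random label from each list shows that at most $1/32$ of the constraints are list-satisfied. Let $\Pi$ be the coordinate projection onto these constraints and $W$ the walk matrix. Then $\|\Pi W^k\Pi\|\le1/16$ for all $k\ge1$. So a random track is list-satisfied at $\lceil t/2\rceil$ prescribed positions with probability at most $4^{-t}$. There are at most $2^t$ choices of positions. □

### 2.1 Parameters

Put $\nu=1/(4c\beta)$ and $M_0=q^9\nu^{-c}$. We take $M=tM_0$ for Theorem 1 and $M=2M_0$ for Theorem 2. The remaining parameters are as follows.

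| Parameter | Meaning |
|---|---|
| $L=2t(3M+1)$ | length of a canonical path |
| $g=q^3\beta L$ | largest length of a short path |
| $w=(2q)^{14g}$ | number of lanes per track |
| $D=dw$ | number of sites per variable |
| $K=Jw$ | number of sources |
| $z=16K/\beta$ | number of paths to be ruled out |

Counting occurrences gives $|X|D=2tK$.

There are two models of the construction. The *closed* model is used for EDPwC and the *open* model for ANFwC.

### 2.2 The Variable Gadget

Number the occurrences of a variable $x$ by $[d]$. A *site* of $x$ is a pair $(\omega,y)\in[d]\times[w]$ consisting of an occurrence and a *lane*. We identify the sites with $[D]$.

At each site there are $q$ *strands*, one for each label. A strand is a path with $2M$ internal vertices, and its edges are called *links*. Its last $M$ internal vertices are *slots*, one for each *round* $h\in[M]$. The $M+1$ links that precede the first slot form its *lead*.

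The *table* of $x$ consists of:

* a permutation $\pi_{h,a}$ of $[D]$ for every round $h$ and label $a$;
* in the open model, a permutation $\tau_{\omega,a}$ of $[w]$ for every occurrence $\omega$ and label $a$. In the closed model $\tau_{\omega,a}$ is the identity.

In each round, $x$ has $D$ *bins*. The round-$h$ slot of the strand with label $a$ at site $o$ is assigned to bin $\pi_{h,a}(o)$ of that round. We say that the strand *passes through* this bin. Thus exactly one strand of each label passes through each bin.

### 2.3 The Final Instance

For each track $j$ and lane $y$, create vertices $v(j,i,y)$ for $0\le i\le t$, and $u(j,i,y,a)$ for $i\in[t]$ and $a\in[q]$. Let $(x,x',f)$ be the $i$th constraint of track $j$, and let $\omega,\omega'$ be the corresponding occurrences of $x,x'$.

* The strand with label $a$ at site $(\omega,y)$ runs from $v(j,i-1,y)$ to $u(j,i,\tau_{\omega,a}(y),f(a))$.
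* The strand with label $a$ at site $(\omega',y)$ runs from $u(j,i,y,a)$ to $v(j,i,\tau_{\omega',a}(y))$.

Call the resulting graph $T$. In the closed model it is a disjoint union of $K$ series-parallel networks. The vertices $v(j,0,y)$ are the *sources*. A *canonical path* starts at a source and follows $2t$ strands forward. Each source has $q^t$ canonical paths.

To obtain the graph $G$, create an edge $B^-B^+$ for every bin $B$ and delete the slots. The link that entered a slot assigned to $B$ now ends at $B^-$, and the link that left it now starts at $B^+$. A canonical path becomes a walk of length $L$ in $G$, and $|E(G)|\le qKL$.

In the closed model, the terminal pairs are the $K$ pairs $(v(j,0,y),v(j,t,y))$. In the open model, each of the $Kq^t$ canonical paths contributes one pair, namely its two ends.

Finally, give each pair its own two pendant terminals. Replace every vertex of degree $k$ by a $k$-vertex path, each of whose vertices takes one of the old edges. The result is a simple graph of maximum degree 3. Vertex-disjoint routings in $G$ carry over to it, and any routing in it projects to $G$ with no increase in edge congestion. So it suffices to analyze $G$.

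**Graph size:** The final graph has at most $|\Phi|w^{O(1)}$ vertices. Since $q=2^{bc}$ and $t\le q\log\beta$, there is an absolute constant $A\ge1$ such that
$$\log w\le(Ac\beta)^{c+1}(\log\beta)^r,$$
where $r=2$ if $M=tM_0$ and $r=1$ if $M=2M_0$.

Given a large $N$ and a constant $\theta\in(0,1]$, set $c=c(N)$ and choose a power of two $\beta$ between $\theta\Gamma_r/(4A)$ and $\theta\Gamma_r/A$. Then $\log\beta\le\log\log N$, and therefore
$$w\le N^\theta,\qquad \beta/18\ge\theta\Gamma_r/(72A).\tag{1}$$
Consequently there is an absolute constant $\alpha>0$ such that, if $\theta\le\alpha$ and $n\le N^\alpha$, the graph has at most $N$ vertices. We pad it to exactly $N$ with isolated vertices.

## 3 Analysis

### 3.1 Yes Instance: $\phi$ is Satisfiable

**Lemma 6** *If $\Phi$ has value 1, then for any tables, $K$ pairs can be routed on vertex-disjoint paths. In the closed model these are all the pairs.*

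**Proof:** Fix a satisfying labeling, and at each site take the strand that carries the label of its variable. For each constraint of a track, the chosen strands connect the $w$ incoming lanes bijectively to the $w$ outgoing lanes. So they form $K$ canonical paths that are disjoint in $T$. Each bin contains exactly one chosen strand, so the paths are also disjoint in $G$. □

### 3.2 No Instance: $\phi$ is Unsatisfiable

From now on $\Phi$ has value at most $1/(32c^2)$. Our goal is to choose the tables so that fewer than $18K/\beta$ pairs can be routed with congestion $c$.

**Short Non-Canonical Paths:** Form a graph $H$ from $T$ by adding a vertex for each bin and joining it by a *spoke* to each of its $q$ slots. The *table edges* of $H$ are the spokes and, in the open model, the last links of the strands. Each table edge corresponds to one entry of one permutation in a table.

Every vertex of $H$ has at most $2q$ *ports*, which we number before the tables are chosen. A port either leads along a fixed edge or calls for one value of a permutation or its inverse.

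A source $s$ is *clean* if no connected subgraph of $H$ with at most $6g$ edges contains both $s$ and a cycle through a table edge.

A *trial* consists of a source, a sequence of at most $12g$ port numbers, and an index $i$ smaller than the length of the sequence. The ports define a walk from the source. The trial *succeeds* if the last step crosses a table edge for the first time and arrives at the vertex occupied after $i$ steps.

**Lemma 7** *Suppose the tables are drawn from a distribution under which every trial succeeds with probability at most $4/w$. Then with probability at least $0.9$, at most $K/g$ sources are unclean. Independent uniform tables satisfy the hypothesis.*

**Proof:** Suppose a subgraph witnesses that $s$ is unclean, and let $e$ be a table edge on its cycle. The subgraph stays connected without $e$. Walk from $s$ to one end of $e$, continue to the other end while avoiding $e$, and then cross $e$. This is a successful trial.

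There are at most $24g(2q)^{12g}$ trials per source. So $s$ is unclean with probability at most $96g(2q)^{-2g}\le1/(10g)$, and Markov's inequality gives the first claim.

For uniform tables, reveal entries only as the walk needs them. A new table edge then leads to a uniform vertex among at least $w-12g\ge w/2$ possibilities. □

Call a simple path in $G$ *tame* if it connects a terminal pair, starts at a clean source, and has length at most $g$. A path *uses* a strand if it contains all links of that strand. It *skips* a bin if it uses two strands passing through that bin.

**Lemma 8** *Let $P$ be a tame path.*

1. *$P$ contains either all or none of the links of each strand.*
2. *$P$ uses every strand of some canonical path $Q(P)$ of its pair. There are at most $2t$ sites at which $P$ uses exactly one strand. In the open model, $P$ is the only tame path of its pair.*
3. *The bins skipped by $P$ can be mapped injectively to strands used by $P$, so that each bin is mapped to a strand passing through it.*

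**Proof:** Let $Q$ be a canonical path of the pair; in the open model, take the one that defines the pair. Let $\widehat H\subseteq H$ consist of the links of $P$ and $Q$, together with the spokes at all slots that these links touch. This subgraph is connected, contains the source, and has at most $3(g+L)\le6g$ edges. Hence none of its cycles contains a table edge.

Let $E_0$ be the symmetric difference of the link sets of $P$ and $Q$. Extend $E_0$ to $E_1\subseteq\widehat H$ by adding the spoke at every slot of odd $E_0$-degree. We claim that all degrees in $E_1$ are even.

* At slots this holds by construction.
* At the other vertices of $T$ it holds because $P$ and $Q$ have the same ends.
* At a bin $B$, the degree has the parity of the number of ends of $E_0$-links in $\{B^-,B^+\}$. Each of $P$ and $Q$ has an even number of link ends there.

So $E_1$ is a union of cycles and contains no table edge. In particular $E_1=E_0$, and $E_0$ has even degrees in $T$. It therefore contains all or none of the links of each strand. The same is true of $Q$, which proves part 1.

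The path $P$ has zero or two edges at $B^-$. So it uses at most two strands through $B$, and it contains the edge $B^-B^+$ exactly when it uses one. In particular, $P$ is determined by its links.

In the open model every cycle of $T$ contains a table edge. Thus $E_0$ is empty, and part 2 follows.

In the closed model, the links of $P$ have odd degree in $T$ exactly at the two terminals. They therefore contain a simple path of $T$ between the terminals, and every such path is canonical. Moreover, the first links of the strands at one site form an edge cut of $T$, so $E_0$ contains an even number of these strands. Hence $P$ uses an even number of strands at every site other than the $2t$ sites of $Q$. This proves part 2.

For part 3, form a multigraph whose vertices are the strands used by $P$, with one edge for each skipped bin. A cycle in it would give a cycle of $\widehat H$ through a spoke, so it is a forest. Root each tree and map each edge to its child endpoint. □

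**Long Non-Canonical Paths:** A *tame routing* is a set of $z$ tame paths, for distinct pairs, with congestion at most $c$.

**Lemma 9** *Suppose at most $K/g$ sources are unclean. If at least $18K/\beta$ pairs can be routed with congestion $c$, by paths in the closed model or by unit flows in the open model, then a tame routing exists.*

**Proof:** Decompose the solution into simple paths. A source has degree $q$, so it serves at most $cq$ routed pairs. Thus at most $cqK/g\le K/\beta$ routed pairs have an unclean source.

The total flow summed over all edges is at most $cqKL$. So at most $(c+1)cqKL/g\le K/\beta$ pairs send $1/(c+1)$ or more of their flow along paths longer than $g$.

Discard both kinds of pairs; at least $z$ remain. In the closed model their paths are tame. In the open model each sends more than $c/(c+1)$ along its unique tame path, so no $c+1$ of these paths share an edge. □

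**Canonical Paths:** A *load* is a function $\psi$ from strands to $\{0,\dots,c\}$. Write $\psi_x$ for its total on the strands of $x$. Write $p_{x,a}$ for its total on the strands of $x$ with label $a$, divided by $D$.

The variable $x$ is *spread* if $\sum_{a\notin U}p_{x,a}\ge1/\beta$ for every set $U$ of $c$ labels. Increasing a load preserves this property. A bin is *overloaded* if the strands passing through it have total load greater than $c$.

**Lemma 10** *Let $\mathcal Q$ be a set of $z$ canonical paths that uses no strand more than $c$ times, and let $\psi$ count these uses. Then the spread variables carry total load at least $tz/4$.*

**Proof:** Give each variable the list of its $c$ most heavily loaded labels. At most $cq$ paths of $\mathcal Q$ leave any source. By Lemma 5, at most $2^{-t}Kcq\le z/4$ paths lie in covered tracks.

Every other path has at least $t/2$ strands whose labels are off the lists. The off-list load is therefore at least $3tz/8$. Variables that are not spread contribute at most $|X|D/\beta=tz/8$ of it. □

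A tame routing has a *base load*, which counts the uses of each strand by the canonical paths $Q(P)$. It also has a *full load*, which counts the uses by the paths $P$ themselves. The base load is at most the full load, which is at most $c$. The paths $Q(P)$ are distinct, so Lemma 10 applies to the base load.

**Lemma 11** *The bins overloaded by the full load of a tame routing can be mapped injectively to pairs $(P,\sigma)$, where $P$ is a path of the routing and $\sigma$ is a strand used by $P$ that passes through the bin.*

**Proof:** If no path skips $B$, then the load through $B$ equals the congestion of $B^-B^+$, which is at most $c$. So every overloaded bin is skipped by some path. Choose one such path for each bin and apply part 3 of Lemma 8. □

**Overloaded Bins:** We next show that spread loads overload many bins.

**Lemma 12** *Fix a load $\psi$, and let all the permutations $\pi_{h,a}$ be independent and uniform. Let $B$ be a bin of a spread variable $x$.*

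1. *$B$ is overloaded with probability at least $\psi_x\nu^c/(q^2D)$.*
2. *If $k$ sites of $x$ each have two strands of positive load, then $B$ is overloaded with probability at least $\big(k/(q^2D)\big)^2\nu^{c-1}/c$.*
3. *For any fixed set of bins, the number $Z$ of overloaded ones satisfies $\Pr[Z\le m]\le\exp(m-\mathbb EZ/2)$ for every $m$.*

**Proof:** Let $Y_a\in\{0,\dots,c\}$ be the load of the strand with label $a$ through $B$. These random variables are independent, and $\mathbb EY_a=p_{x,a}$. We first show that for every set $U$ of one or two labels, with $\gamma=c+1-|U|$,
$$\Pr\Big[\sum_{a\notin U}Y_a\ge\gamma\Big]\ge\nu^\gamma/c.\tag{2}$$

This is trivial if $\gamma=0$. Otherwise, sort the labels outside $U$ by decreasing mean and deal them cyclically into $\gamma$ groups. Since $x$ is spread, the labels in positions $\gamma$ and later have total mean at least $1/\beta$. The last group receives at least a $1/\gamma$ share of this total, and every earlier group receives at least as much as the last. So each group has total mean at least $1/(c\beta)=4\nu$.

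We have $\mathbb EY_a\le\Pr[Y_a\ge1]+c\Pr[Y_a\ge2]$. So in each group, either $\sum_a\Pr[Y_a\ge1]\ge2\nu$ or $\sum_a\Pr[Y_a\ge2]\ge2\nu/c$. Recall that $1-e^{-\xi}\ge\xi/2$ on $[0,1]$.

* In the first case, give the group weight 1. It contributes at least 1 with probability at least $\nu$.
* Otherwise, give it weight 2. It contributes at least 2 with probability at least $\nu/c\ge\nu^2$.

Take groups in order until their total weight first reaches $\gamma$. The groups before the last one taken have total weight at most $\gamma-1$, so they all contribute their weights with probability at least $\nu^{\gamma-1}$. The last does so with probability at least $\nu/c$. This proves (2).

For part 1, let $a$ be the heaviest label. Then $\Pr[Y_a\ge1]\ge\psi_x/(cqD)$. Apply (2) with $U=\{a\}$ and use $c^2\le q$.

For part 2, some two labels $a,a'$ both have positive load at $k/q^2$ or more sites. So $\Pr[Y_a\ge1\text{ and }Y_{a'}\ge1]\ge(k/(q^2D))^2$. Apply (2) with $U=\{a,a'\}$.

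For part 3, the loads that one label brings to the bins of one round are a uniform permutation of a fixed vector. Such a vector is negatively associated. This property is preserved by independent unions and by taking nondecreasing functions of disjoint sets of coordinates [13]. So the overload indicators $Z_B$ are negatively associated, and
$$\mathbb Ee^{-Z}\le\prod_B\mathbb Ee^{-Z_B}\le e^{-(1-1/e)\mathbb EZ}.$$
Markov's inequality completes the proof. □

## 4 Hardness Assuming P ≠ NP

In this section $M=tM_0$ and $r=2$.

### 4.1 Good Tables

Call a table *good* if every load $\psi$ under which its variable $x$ is spread overloads more than $\psi_x$ bins of $x$. This is a property of the table alone, independent of $\Phi$.

**Lemma 13** *A uniform table is good with probability at least $1-2e^{-\sqrt w}$. If all tables are good, there is no tame routing.*

**Proof:** A load on the $qD$ strands of $x$ under which $x$ is spread has total $m\ge D/\beta\ge\sqrt w$. The number of loads with such a total $m$ is at most
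$$\binom{qD+m-1}{m}\le\big(e(q\beta+1)\big)^m\le2^{tm}.$$
By part 1 of Lemma 12, each spread one overloads at least $Mm\nu^c/q^2=tq^7m$ bins in expectation. By part 3, the table fails to be good with probability at most
$$\sum_{m\ge\sqrt w}2^{tm}\exp(m-tq^7m/2)\le\sum_{m\ge\sqrt w}e^{-m}\le2e^{-\sqrt w}.$$

Now suppose a tame routing exists, with full load $\psi$. By Lemma 10, some variable $x$ is spread under the base load, and hence under $\psi$. By Lemma 11, at most $\psi_x$ bins of $x$ are overloaded. So the table of $x$ is not good. □

### 4.2 Replacing Randomness by Short Advice

Call two variables *adjacent* if they occur in a common track. Each variable has at most $2td$ neighbors. We have $\log(2td+1)=O(t)$ and $M/t\ge\beta$, so a ball of radius $24g/M$ contains at most $2^g\le w$ variables. Greedily color the variables with $w$ colors so that distinct variables within distance $24g/M$ get different colors.

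A *palette* is a sequence of $w$ tables. Given a palette, we build $G$ by giving each variable the table of its color.

Let $S$ be a sufficiently large fixed power of $w$. A *predictor* is a circuit with a description of at most $S$ bits that plays the following game. It makes at most $12g$ adaptive queries, each for one value of a permutation in the palette or of its inverse. It then guesses one entry of one permutation. It *wins* if the guess is correct and no query revealed that entry. Against a uniform palette, any predictor wins with probability at most $1/(w-12g)\le2/w$.

**Lemma 14** *For every trial there is a predictor that wins on each palette for which the trial succeeds.*

**Proof:** Delete from $H$ the links and interior vertices of all leads. What remains consists of the isolated sources and one *core* for each variable. The core of $x$ contains the slots and bins of $x$. It also contains the vertices $u(j,i,\cdot,\cdot)$ whenever $x$ is the left variable of the $i$th constraint of track $j$, and the vertices $v(j,i,\cdot)$ whenever it is the right variable.

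No remaining edge joins two cores, and the table edges of $x$ lie in the core of $x$. A lead joins either the cores of two adjacent variables, or a source to the core of the first variable of its track.

Every lead has more than $M$ links. So the walk of the trial can reach only the cores of variables within distance $12g/M$ of the first variable of its track. There are at most $w$ such variables, and they have distinct colors. Distinct table edges on the walk therefore correspond to distinct entries of the palette.

Hard-wire the trial into a circuit, together with these variables, their colors, and the at most $dw$ tracks in which they occur, including the constraint functions and occurrence numbers. After renaming, this takes $w^{O(1)}$ bits, regardless of $|\Phi|$. The circuit simulates the walk up to its last step, querying the palette at each table edge. It then guesses the entry, if there is one, that would make the last step arrive at the specified earlier vertex. □

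*Advice* for $(c,\beta)$ is a list of $R=6wS$ palettes with two properties:

1. every table in the list is good;
2. every predictor wins on at most $4R/w$ of the palettes.

**Lemma 15** *Advice exists and has length $w^{O(1)}$. A string that is not advice has a witness to this fact that can be checked in time $w^{O(1)}$. For any advice and any $\Phi$ from Lemma 4 of value at most $1/(32c^2)$, some palette in the list gives an instance in which fewer than $18K/\beta$ pairs can be routed with congestion $c$.*

**Proof:** Choose the palettes independently and uniformly. By Lemma 13, property 1 fails with probability at most $2Rw\,e^{-\sqrt w}<1/2$. By the Chernoff bound, a fixed predictor violates property 2 with probability at most $e^{-2R/(3w)}=e^{-4S}$, and there are at most $2^{S+1}$ predictors. So advice exists.

A violation of property 1 is witnessed by a load, and a violation of property 2 by a predictor.

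For the last claim, draw a palette uniformly from the list. By Lemma 14 and property 2, the hypothesis of Lemma 7 holds. So some palette leaves at most $K/g$ sources unclean. All its tables are good, and Lemmas 9 and 13 give the claim. □

### 4.3 Putting it Together

**Proof of Theorem 1:** Suppose $\mathcal A$ is a polynomial-time $o(\Gamma_2)$-approximation. We stop it at its polynomial time bound on every input. Decrease $\alpha$, if necessary, so that $w\le N^\alpha$ implies that advice has length at most $N$.

Let $\theta\le\alpha$ be a constant to be fixed below. By (1), for all large $N$ the ratio of $\mathcal A$ is at most $\beta/18$. We call advice for the parameters $(c,\beta)$ determined by $N$ and $\theta$ simply *advice for $N$*.

Given advice for $N$, the following procedure $\mathcal S_N$ decides formulas of size at most $N^\alpha$. For each palette, build the $N$-vertex instance and run $\mathcal A$ on it. Accept if every run returns a feasible solution with at least $18K/\beta$ pairs. Lemmas 6 and 15 show that the answer is correct. The running time is at most $N^k$, where $k$ depends on $\mathcal A$ and on the function $c$, but **not on $\theta$**.

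It remains to find the advice. We do so for the powers of two in increasing order, storing the results. Suppose we have reached $N$. Let $N'$ be the largest power of two not exceeding $N^\varepsilon$, where $\varepsilon\in(0,1)$ is a constant to be fixed.

By Lemma 15 and the Cook–Levin theorem, the statement that a given string is not advice for $N$ translates efficiently into a 3SAT formula. The translation time and the size are at most $w^{O(1)}\le N^{C\theta}$, for an absolute constant $C$. If $C\theta<\varepsilon\alpha$ and $N$ is large, this is at most $(N')^\alpha$, so $\mathcal S_{N'}$ decides the formula.

Hard-wiring the stored advice for $N'$, we obtain a circuit that recognizes advice for $N$. The statement that some advice for $N$ begins with a given prefix is then a 3SAT formula of size at most $(N')^{k'}$, where $k'$ depends only on $k$.

Fix $\varepsilon=\alpha/(2k')$, and then fix $\theta<\varepsilon\alpha/C$. For large $N$ the prefix formulas have size at most $(N/2)^\alpha$, so $\mathcal S_{N/2}$ decides them. We can thus find advice for $N$ one bit at a time, in time $N^{O(1)}$. The finitely many advice strings needed to start the process are built into the program.

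To decide a formula of size $n$, continue until $N\ge n^{1/\alpha}$ and run $\mathcal S_N$. The total time is polynomial in $n$, so $\mathrm P=\mathrm{NP}$. □

## 5 Hardness Assuming NP ≠ ZPP, and the Integrality Gap

Now $M=2M_0$ and $r=1$, and all tables are independent and uniform. With fewer rounds we can no longer afford a union bound over all loads of a variable. Instead we take a union bound over base loads only, and then expose the bypasses in generations. Each generation is twice as large as the previous one and needs half as many rounds.

### 5.1 Generations of Bypasses

**Lemma 16** *With probability at least $1-2e^{-tz}$, there is no tame routing.*

**Proof:** Fix the permutations $\tau_{\omega,a}$, and with them the canonical paths. For $0\le i\le\log\beta$, reserve a *batch* of $M_0/2^i$ rounds. The batches can be taken disjoint because $M=2M_0$. Put $m_i=2^itz$. A *fork* is a set of two strands at the same site.

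*Candidates.* A candidate is a pair $(\mathcal Q,F)$, where $\mathcal Q$ is as in Lemma 10 and $F$ is a set of forks. A variable, or one of its bins, is *active* if the variable is spread under the load of $\mathcal Q$. The load of the candidate is the load of $\mathcal Q$, raised to 1 on those strands of $F$ where it was 0.

The candidates of level 0 are all pairs $(\mathcal Q,\emptyset)$. For $i\le\log\beta$, a candidate $(\mathcal Q,F)$ of level $i$ *fails* if it overloads fewer than $q^2m_i$ active bins of batch $i$. If it does not fail, it *marks* the first $q^2m_i$ such bins in a fixed order. Its *children* are the pairs $(\mathcal Q,F')$ in which $F'$ consists of $m_{i+1}$ forks at distinct sites, each having a strand through a marked bin. The children form level $i+1$.

The candidates of level $i$ depend only on the batches before $i$. There are at most $\exp(q^4m_i)$ of them. Indeed, at level 0 their number is at most
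$$\binom{Kq^t}{z}\le(\beta q^t)^z\le(2q)^{tz}.$$
At most $q^2$ forks have a strand through a given bin, so a candidate of level $i$ has at most $2^{q^4m_i}$ children. The bound follows by induction.

*With high probability no candidate fails.* Condition on the batches before $i$ and fix a candidate of level $i$. Let $Z$ be the number of active bins of batch $i$ that it overloads.

If $i=0$, then Lemma 10 and part 1 of Lemma 12 give
$$\mathbb EZ\ge M_0\cdot\frac{tz}{4}\cdot\frac{\nu^c}{q^2}\ge q^5m_0.$$

If $i\ge1$, let $k_x$ be the number of forks of $F$ at sites of $x$. All these forks belong to active variables. Part 2 of Lemma 12 and the Cauchy–Schwarz inequality give
$$\mathbb EZ\ge\frac{M_0}{2^i}\cdot\frac{\nu^{c-1}}{cq^4}\sum_x\frac{k_x^2}{D}\ge\frac{M_0}{2^i}\cdot\frac{\nu^{c-1}}{cq^4}\cdot\frac{m_i^2}{2tK}=32q^5m_i,$$
where we used $m_i/(2tK)=2^i\cdot32c\nu$.

By part 3 of Lemma 12, some candidate of level $i$ fails with probability at most
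$$\exp\big((q^4+q^2-q^5/2)m_i\big)\le e^{-m_i}.$$
These probabilities sum to at most $2e^{-tz}$.

*A tame routing forces a failure.* Suppose that no candidate fails and that a tame routing exists, with full load $\psi$. We show that every level up to $1+\log\beta$ has a candidate whose load is at most $\psi$. At level 0, take the set of canonical paths $Q(P)$.

Given such a candidate at level $i\le\log\beta$, its $q^2m_i$ marked bins are overloaded under $\psi$. Lemma 11 maps them to distinct pairs $(P,\sigma)$. By part 2 of Lemma 8, in at most $2tz\le2m_i$ of these pairs is $\sigma$ the only strand that $P$ uses at its site. A site occurs in at most $cq$ pairs. So the other pairs involve at least
$$\frac{(q^2-2)m_i}{cq}\ge m_{i+1}$$
distinct sites. At each of these sites, $\sigma$ and a second strand used by $P$ form a fork. Any $m_{i+1}$ of these forks define a child whose load is at most $\psi$.

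A candidate of level $1+\log\beta$ has forks at $2\beta tz=32tK$ distinct sites. There are only $2tK$ sites, which is a contradiction. □

### 5.2 Putting it Together

**Proof of Theorem 2, hardness:** Take $\theta=\alpha$, $N=\lceil n^{1/\alpha}\rceil$ and $\eta=\alpha/(72A)$. By (1), $\eta\Gamma_1\le\beta/18$. The reduction runs in randomized polynomial time. Sampling the permutations with fair coins adds only negligible error.

If $\phi$ is satisfiable, then by Lemma 6 an $\eta\Gamma_1$-approximation routes at least $18K/\beta$ pairs for every outcome of the coins. If $\phi$ is unsatisfiable, then by Lemmas 7, 9 and 16, with probability at least $2/3$ no solution is that large.

Hence $\mathrm{NP}\subseteq\mathrm{coRP}$. This implies $\mathrm{NP}=\mathrm{coNP}=\mathrm{RP}=\mathrm{coRP}$, and so $\mathrm{NP}=\mathrm{ZPP}$. □

### 5.3 The Integrality Gap

**Proof of Theorem 2, integrality gap:** Let $\Phi$ have two variables, the alphabet $\mathbb Z_q$, and the $q$ constraints $a\mapsto a+e$ for $e\in\mathbb Z_q$. This instance is regular and has value $1/q\le1/(32c^2)$. Apply the construction with the parameters of Section 5.2. By Lemmas 7, 9 and 16, in either model there are tables for which fewer than $18K/\beta$ pairs can be routed with congestion $c$.

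Now send $q^{-t}$ units of flow along every canonical path. Each pair receives at most one unit, and the total is $K$. All constraint functions are bijections, so each strand carries exactly $1/q$. Thus every vertex and every edge of $G$ carries at most one unit, and the flow remains feasible in the final graph of degree 3. The gap is at least $\beta/18\ge\eta\Gamma_1$. □
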